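# The Gaussian Multiple-Access Channel with $p$ Conferencing Transmitters: Capacity to Within Constants Independent of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the Gaussian Multiple-Access Channel (MAC) in which $p$ transmitters confer, over any number of rounds, through an arbitrary network of finite-capacity links. The gains are nonnegative and may fade, with perfect state information at the receivers and partial state information at the transmitters. The fading enters our results through one parameter $\kappa$, which is assumed finite and equals $1$ without fading. First, an explicit outer bound is derived. Second, for one receiver and links of equal capacity in both directions, the sum capacity is determined to within $2.5+\frac12\log_2\kappa$ bits, and to within a factor of $32\kappa$, for every $p$, topology and choice of powers. The achieving scheme forwards pieces of messages along walks and beamforms them; its worst-case loss without fading lies between $1$ and $2.5$ bits. Third, the whole capacity region is treated, with $q$ receivers, a common message and arbitrary directed links. The same scheme achieves the entire outer bound once each link is enlarged by an $\epsilon$ fraction of its two-way capacity and the powers are multiplied by $K\kappa q^2/\epsilon$, where $K$ is a large absolute constant.

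## I. Introduction

The capacity region of the two-transmitter MAC with a common message was found by Slepian and Wolf [2]. Willems [3] used it to solve the two-transmitter MAC with conferencing encoders, and Bross, Lapidoth and Wigger [4] treated the Gaussian case. Haghi, Khosravi-Farsani, Aref and Marvasti [1] brought fading and partial Channel State Information at the Transmitters (CSIT) into both problems. Their common-message theorem allows $p$ transmitters and $q$ receivers. Their conferencing theorem stops at two transmitters and one receiver.

Much less is known about conferencing among more than two transmitters. Wigger and Kramer [5] solved a three-user problem in which every conferencing symbol is broadcast to all transmitters. For point-to-point links, Simeone *et al.* [6] gave bounds for a three-user ring, which meet for some link capacities. Noorzad, Effros and Langberg [7] gave an outer bound for general networks and showed that one round no longer suffices. The model also contains the multiple-access diamond channel, where Marton coding can beat the sharing of messages. The capacity of that channel is known in certain parameter ranges, for two relays [8], [9] and for symmetric stars [10]. Bounds for two and three conferencing relays appear in [11].

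What conferencing offers, beyond routing, is coherent combining, which can multiply the received power by anything between $1$ and $p$. Ignoring it gives an approximation to within a power factor $p$, or $\frac12\log_2p$ bits. General approximation theorems such as [12] also have gaps that grow with the number of nodes. Such results cannot tell how much of the coherent gain a given network supports. A gap independent of the number of nodes was obtained in [13] for the symmetric wireless diamond network. We know of no such result for a general conferencing network.

This paper determines the coherent gain up to constants that depend neither on $p$ nor on the topology. Theorem 1 is a new outer bound, expressed through the gains and the minimum cuts of the network. Theorem 2 shows that, for one receiver and symmetric links, message sharing comes within $2.5$ bits of this bound on the sum rate, plus a fading term. Theorem 3 treats the whole region in the $p$-transmitter/$q$-receiver model, at the price of slightly larger links and a constant power factor. Both results require the fading condition (2). They are approximations; the exact region is not determined here.

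The converse couples the channel output with a Gaussian vector through Talagrand's inequality [14]. Transport inequalities were used for other network converses in [15], [16], and one of our steps is the mutual-information bound of Russo and Zou [17]. The power allocation follows the marginal-utility method of Tse and Hanly [19]. The two sides are joined by the moat-growing procedure that Goemans and Williamson [18] devised for Steiner trees. In our setting, its trees become beamforming groups and its moats become the cuts of the converse.

Section II gives the model and the coding scheme. Section III contains the main results, Section IV gives examples, and Section V concludes.

## II. Preliminaries and Definitions

Rates are in nats unless bits are specified, and $\mathbb C(x)=\frac12\ln(1+x)$. We write $[p]=\{1,\dots,p\}$, $x_+=\max(x,0)$ and $x(A)=\sum_{i\in A}x_i$.

We use the following consequence of Edmonds' polymatroid theorem [21].

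*Fact 1:* Let $f\ge0$ be submodular with $f(\emptyset)=0$. Suppose that $x\ge0$ satisfies $x(A)\le f(A)+\Delta$ for all $A$, where $\Delta\ge0$. Then the entries of $x$ can be lowered, by at most $\Delta$ in total, to a nonnegative vector satisfying $x'(A)\le f(A)$ for all $A$.

*A) The Channel and the Conference*

Receiver $j\in[q]$ observes
$$Y_{j,t}=\sum_{i=1}^pS_{ji,t}X_{i,t}+Z_{j,t},\qquad t=1,\dots,n.\tag{1}$$
The noise is i.i.d. $\mathcal N(0,1)$. The matrices $S_t$ have nonnegative entries and form a stationary ergodic process, with arbitrary dependence among the entries. States, noises and messages are mutually independent. As in [1], every receiver knows $S^n$, and transmitter $i$ learns $E_{i,t}=\xi_i(S_t)$ at time $t$, after the conference.

Transmitter $i$ holds a private message $W_i$ of rate $R_i$ and the common message $W_0$ of rate $R_0$. The messages are independent and uniform. The conference has any finite number of rounds. In each round, $i$ sends to each $k\ne i$ a symbol from a fixed finite alphabet, computed from its messages and the symbols it has received. The logarithms of the alphabet sizes on link $(i,k)$ sum to at most $nC_{ik}$.

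Let $V_i$ consist of $W_i$ and all symbols received by $i$. The input $X_{i,t}$ is a function of $(W_0,V_i,E_{i,t})$, and $\sum_t\mathbb EX_{i,t}^2\le nP_i$. Every receiver decodes all messages. The capacity region under average error probability is $\mathcal C(\mathbf P,\mathbf C)$.

The links are *symmetric* if $C_{ik}=C_{ki}$ for all $i,k$. In general we put
$$C(A,B)=\sum_{i\in A,\,k\in B}C_{ik},\qquad c_{ik}=C_{ik}+C_{ki},\qquad c(D)=C(D,D^c)+C(D^c,D).$$

Define $g_{ji}^2=\operatorname{ess\,sup}\mathbb E[S_{ji}^2\mid E_i]$ and $\gamma_{ji}=\exp\mathbb E\ln S_{ji}$. Both are zero if $S_{ji}\equiv0$. Throughout the paper we assume that, for some finite $\kappa\ge1$,
$$g_{ji}^2\le\kappa\,\gamma_{ji}^2<\infty\qquad\text{for all }j,i.\tag{2}$$
Without CSIT, $\ln\kappa$ bounds the logarithmic Jensen gap of [20]. Some admissible values are:

- $\kappa=1$ without fading;
- $\kappa=1.79$ for Rayleigh fading without CSIT;
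- $\kappa=1.79(1+b\ln2)$ for Rayleigh fading when every value of each $E_i$ has probability at least $2^{-b}$.

Condition (2) excludes on-off fading, and Rayleigh fading with perfect CSIT.

*B) Message Sharing Along Walks*

A *walk* $T$ is a sequence of between $1$ and $2p$ transmitters in which consecutive entries differ. It starts at $o(T)$ and traverses link $(i,k)$ exactly $n_{ik}(T)$ times. We also write $T$ for its set of vertices, and $\mathcal T$ for the finite set of all walks.

In the scheme, messages are first moved to the starting points of walks, using capacities $C'_{ik}$. A piece of rate $r_T$ is then passed along $T$, and all transmitters on $T$ send the same Gaussian codeword for it.

Formally, $\mathcal S(\mathbf P,\mathbf C)$ is the set of rate vectors for which there are nonnegative numbers $C'_{ik}$, $P_{i0}$, $r^j_T$ and $P^j_{iT}$ $(i\in T)$ with the following properties. Put
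$$B^j_T=\Big(\sum_{i\in T}\gamma_{ji}\sqrt{P^j_{iT}}\Big)^2,\qquad B_0^j=\Big(\sum_i\gamma_{ji}\sqrt{P_{i0}}\Big)^2.$$
For all $i,k,j$, all $A\subseteq[p]$ and all $\mathcal U\subseteq\mathcal T$, we require
$$P_{i0}+\sum_{j,T}P^j_{iT}\le P_i,\qquad C'_{ik}+\sum_{j,T}n_{ik}(T)\,r^j_T\le C_{ik},\tag{3}$$
$$R(A)\le C'(A,A^c)+\sum_{T:\,o(T)\in A}r^j_T,\tag{4}$$
$$r^j(\mathcal U)\le\mathbb C\big(B^j(\mathcal U)\big),\qquad R_0+R([p])\le\mathbb C\big(B_0^j+B^j(\mathcal T)\big).\tag{5}$$
When $R_0=0$, the last inequality follows from the others.

*Proposition 1:* $\mathcal S(\mathbf P,\mathbf C)\subseteq\mathcal C(\mathbf P,\mathbf C)$.

*Proof:* See Appendix I.

*C) Ordered Partitions*

Fix a receiver, drop its index, and let $a_i=g_i\sqrt{P_i}$. Let $(Q_1,\dots,Q_m)$ be an ordered partition of a set $H\subseteq[p]$ into *blocks*. For $i\in Q_k$, let $\lambda_i$ be the minimum cut between $i$ and the earlier blocks:
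$$\lambda_i=\min\{c(D):\ i\in D\subseteq[p]\setminus(Q_1\cup\dots\cup Q_{k-1})\}.$$
In particular, $\lambda_i=0$ on $Q_1$. To the ordered partition we attach
$$u=\Big(\sum_ka(Q_k)^2\Big)^{1/2},\qquad v=\sum_{i\in H}a_i\sqrt{2\lambda_i}.$$

A *decomposition* of $A$ is a partition of $A$ into sets, each with its own ordered partition. Its $u$ and $v$ are the sums of those of its parts. Define
$$\Psi(A)=\min_{\text{decompositions of }A}\big(\sqrt{1+u^2}+v\big),\qquad \psi=\min_{\text{ordered partitions of }[p]}\big(\sqrt{1+u^2}+v\big).\tag{6}$$
Thus $\Psi([p])\le\psi$. Deleting vertices from a decomposition increases neither $u$ nor $v$, so $\Psi$ is monotone. For receiver $j$ we write $a_j$ and $\Psi_j$.

## III. Main Results

*III-A) An outer bound*

*Theorem 1:* The capacity region is contained in the set $\mathcal O(\mathbf P,\mathbf C)$ of nonnegative rate vectors that satisfy, for all $j$ and all $A\subseteq[p]$,
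$$R(A)\le C(A,A^c)+\ln\Psi_j(A),\qquad R_0+R([p])\le\mathbb C\big(a_j([p])^2\big).\tag{7}$$

*Remark:* Amplitudes add inside a block, and powers add across blocks. The term $v$ bounds the additional coherence that any conference can create between blocks. For one receiver and no fading, $\ln\psi$ is the exact sum capacity both with no links and with infinite links.

*Proof of Theorem 1:* Fix a code and a receiver, and put $\Theta=(W_0,S^n)$. By induction on the rounds, $V_D=(V_i)_{i\in D}$ is determined by $W_0$, the messages of $D$ and the symbols entering $D$. Therefore
$$H(V_D\mid\Theta)\le nR(D)+nC(D^c,D).\tag{8}$$
Add (8) for $D$ and $D^c$, and subtract $H(V_{[p]}\mid\Theta)=nR([p])$. This gives
$$I(V_D;V_{D^c}\mid\Theta)\le n\,c(D).\tag{9}$$

Let $U_i=(S_{i,t}X_{i,t})_{t\le n}$. It is a function of $(\Theta,V_i)$, and conditioning on the messages and $E_{i,t}$ shows that $\mathbb E\|U_i\|^2\le na_i^2$. The second inequality in (7) now follows from Fano's inequality, the triangle inequality in $L^2$ and the Gaussian maximum-entropy bound.

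For the first inequality, put $Y_A=\sum_{i\in A}U_i+Z^n$ and $nI_A=h(Y_A\mid\Theta)-h(Z^n)$. By (8) and Fano's inequality,
$$nR([p])=H(V_{A^c}\mid\Theta)+H(W_{[p]}\mid V_{A^c},\Theta)\le nR(A^c)+nC(A,A^c)+nI_A+o(n).$$
It remains to prove that $e^{I_A}\le\sqrt{1+u^2}+v$ for every decomposition of $A$.

*Step 1: a Gaussian coupling.* Talagrand's inequality [14] states that a random vector $X\in\mathbb R^n$ can be coupled with a standard Gaussian vector $G$ so that $\mathbb E\|X-G\|^2\le2D(P_X\|P_G)$. Apply it to $\alpha Y_A$, with $\alpha>0$, conditionally on each value of $\Theta$. The triangular coupling of [14] depends measurably on $\Theta$, and the resulting $G$ is independent of $\Theta$. Expanding both sides and averaging over $\Theta$, the terms $\alpha^2\mathbb E\|Y_A\|^2$ cancel, leaving
$$\alpha\,\mathbb E\langle G,Y_A\rangle\ge n(I_A+1+\ln\alpha).$$
With $\alpha=e^{-I_A}$, we obtain
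$$\mathbb E\langle G,Y_A\rangle\ge ne^{I_A}.\tag{10}$$

*Step 2: the innovations.* For $i\in A$, let $B(i)$ be the union of the blocks that precede the block of $i$ in its ordered partition. Put $\bar U_i=\mathbb E[U_i\mid\Theta,V_{B(i)}]$.

Within one ordered partition, the block sums $\sum_{i\in Q_k}(U_i-\bar U_i)$ are martingale differences, with $L^2$ norms at most $\sqrt n\,a(Q_k)$. Using their orthogonality, and then the triangle inequality across the parts, we see that $M=\sum_{i\in A}(U_i-\bar U_i)$ satisfies $\mathbb E\|M\|^2\le nu^2$. Since $Z^n$ is independent of $M$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle G,M+Z^n\rangle\le n\sqrt{1+u^2}.\tag{11}$$

*Step 3: the predictable parts.* Draw $V_i'$ from the conditional law of $V_i$ given $(\Theta,V_{B(i)})$, conditionally independently of everything else. Let $U_i'$ be $U_i$ computed from $V_i'$. Then $\mathbb E\langle G,U_i'\rangle=\mathbb E\langle G,\bar U_i\rangle$ and $\mathbb E\|U_i'\|^2\le na_i^2$. By data processing and (9),
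$$I(\Theta,V_i';G)=I(V_i';G\mid\Theta)\le I(V_i;V_{B(i)}\mid\Theta)\le n\lambda_i.$$
For $\beta>0$, the quantity $\exp(\beta\langle G,U_i'\rangle-\beta^2\|U_i'\|^2/2)$ has mean one under the product of the laws of $G$ and $(\Theta,V_i')$. The Donsker–Varadhan inequality therefore gives
$$\beta\,\mathbb E\langle G,\bar U_i\rangle\le n\lambda_i+n\beta^2a_i^2/2.$$
Optimizing over $\beta$ yields
$$\mathbb E\langle G,\bar U_i\rangle\le na_i\sqrt{2\lambda_i}.\tag{12}$$

Since $Y_A=M+Z^n+\sum_{i\in A}\bar U_i$, inequalities (10)–(12) complete the proof. ∎

*III-B) The sum capacity*

Let $C_{\rm sum}(\mathbf P)$ and $R_{\rm sh}(\mathbf P)$ be the largest values of $R([p])$, with $R_0=0$, in $\mathcal C(\mathbf P,\mathbf C)$ and $\mathcal S(\mathbf P,\mathbf C)$ respectively.

*Theorem 2:* Assume (2), one receiver and symmetric links. For every $p$ and every network,
$$R_{\rm sh}(\mathbf P)\le C_{\rm sum}(\mathbf P)\le\ln\psi\le R_{\rm sh}(32\kappa\mathbf P).\tag{13}$$
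Moreover,
$$\ln\psi-R_{\rm sh}(\mathbf P)\le\tfrac12\ln(32\kappa),\qquad\ln\psi\le32\kappa\,R_{\rm sh}(\mathbf P).\tag{14}$$

*Remarks:*

1) The gap is $2.5$ bits without fading, and less than $3$ bits for Rayleigh fading without CSIT. It refers to the total rate, not to the rate per user.
2) The link capacities are the same on both sides of (13). For this theorem the scheme uses only forwarding, and it ignores the CSIT.

The proof rests on two lemmas. The first says that a network has either a short walk of large weight or an ordered partition with light blocks and small cuts.

*Lemma 1:* Let $d_{ik}=d_{ki}\ge0$ be lengths on the complete graph on $[p]$. Let $w_i>0$, $\emptyset\ne H\subseteq[p]$ and $\theta>0$. There are an ordered partition of $H$, with largest block weight $L^*=\max_kw(Q_k)$, and numbers $0\le y_{ik}\le d_{ik}$, such that:

I) $\theta\sum_{i\in H}w_i\lambda_i\le\sum_{i<k}c_{ik}y_{ik}$.

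II) $y_{ik}\le2\theta L^*$. Also, $y_{ik}=0$ unless $i$ or $k$ is within shortest-path distance $\theta L^*$ of $H$.

III) For every $0<L\le L^*$, there is a walk $T$ with both ends in $H$, with $w(T)\ge L$, and of length at most $4\theta L$.

*Proof:* See Appendix II.

The second lemma dualizes the resource allocation for one receiver. A *plan* consists of rates $r_T\ge0$ and received powers $b_{iT}\ge0$ $(i\in T)$ such that
$$r(\mathcal U)\le\mathbb C(B(\mathcal U))\quad\text{for all }\mathcal U\subseteq\mathcal T,\qquad\text{where }B_T=\Big(\sum_{i\in T}\sqrt{b_{iT}}\Big)^2.$$
The plan is *within the budgets* $(\mathbf C'',\boldsymbol\alpha)$ if $\sum_Tn_{ik}(T)r_T\le C''_{ik}$ and $\sum_Tb_{iT}\le\alpha_i$ for all $i,k$. By (2), a plan with $\alpha_i=\beta a_i^2$ is realized by the transmit powers $P_{iT}=b_{iT}/\gamma_i^2$ (zero if $\gamma_i=0$). These sum to at most $\beta\kappa P_i$.

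*Prices* are numbers $\pi_i\ge0$, $\ell_{ik}\ge0$ and $w_i>0$. Given prices, put $\ell(T)=\sum_{i,k}n_{ik}(T)\ell_{ik}$, $A_s=\{i:\pi_i>s\}$, and
$$\phi(s)=\max\Big\{1,\ \max_T\tfrac12w(T)\big(\pi_{o(T)}-\ell(T)-s\big)\Big\},\qquad J=\frac12\int_0^\infty\ln\phi(s)\,ds.\tag{15}$$

*Lemma 2:* Fix nonnegative budgets, and write $J^+=J+\sum_{i\ne k}\ell_{ik}C''_{ik}+\sum_i\alpha_i/w_i$.

I) If a number $R$ satisfies $R\le J^+$ for all prices with $\pi\equiv1$, then some plan within the budgets has $r(\mathcal T)\ge R$.

II) Fix rates $R_i$ and capacities $C'_{ik}$. If $\int_0^\infty[R(A_s)-C'(A_s,A_s^c)]\,ds\le J^+$ for all prices, then some plan within the budgets satisfies (4).

*Proof:* We first construct, for any prices, a plan with
$$\sum_Tr_T\big(\pi_{o(T)}-\ell(T)\big)-\sum_{i,T}b_{iT}/w_i=J.\tag{16}$$
For $x\ge1$, let $\nu(x)=\max_T(\pi_{o(T)}-\ell(T)-2x/w(T))_+$. Assign each $x$ with $\nu(x)>0$ to the first maximizing walk in a fixed order. Let $\Omega_T$ be the set assigned to $T$, and put
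$$r_T=\int_{\Omega_T}\frac{dx}{2x},\qquad b_{iT}=|\Omega_T|\,\frac{w_i^2}{w(T)^2}.$$
Then $B_T=|\Omega_T|$ and $\sum_ib_{iT}/w_i=|\Omega_T|/w(T)$. This is a plan because $1/(2x)$ is decreasing. The left side of (16) equals $\int_1^\infty\nu(x)\,dx/(2x)$. For $x\ge1$ and $s\ge0$, we have $\nu(x)>s$ exactly when $x<\phi(s)$. Fubini's theorem gives (16).

For II), let $\mathcal K$ be the set of triples $(\mathbf R,\mathbf C'',\boldsymbol\alpha)$, with $\mathbf R\in\mathbb R^p$, for which there are a plan within the budgets and a flow $0\le f_{ik}\le C'_{ik}$ such that
$$R_i\le\sum_{T:\,o(T)=i}r_T+\sum_k(f_{ik}-f_{ki})\qquad\text{for all }i.$$
Summing over $i\in A$ gives (4). The set $\mathcal K$ is convex, since $B_T$ is concave in the powers. It is closed, since bounded budgets confine the plans to a compact set.

Suppose that the given triple lies outside $\mathcal K$. Then some functional $\sum\pi_iR_i-\sum\ell_{ik}C''_{ik}-\sum\beta_i\alpha_i$ is strictly larger at that triple than its supremum over $\mathcal K$. The coefficients $\pi,\ell,\beta$ are nonnegative by monotonicity of $\mathcal K$. Increasing the $\beta_i$ slightly preserves the separation, so we may write $\beta_i=1/w_i$. By (16), the supremum is at least $J+\sum_{i\ne k}C'_{ik}(\pi_i-\pi_k)_+$. But
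$$\sum_i\pi_iR_i-\sum_{i\ne k}C'_{ik}(\pi_i-\pi_k)_+=\int_0^\infty[R(A_s)-C'(A_s,A_s^c)]\,ds,$$
which contradicts the hypothesis.

Part I) is the same argument with one rate coordinate, $R\le r(\mathcal T)$, and no flow. The coefficient of $R$ must be positive, since otherwise the zero plan contradicts the separation. It can therefore be scaled to one. ∎

*Proof of Theorem 2:* The first two inequalities in (13) follow from Proposition 1 and Theorem 1. For the third, we apply Lemma 2-I with $\mathbf C''=\mathbf C$ and $\alpha_i=32a_i^2$. Fix prices with $\pi\equiv1$, and put
$$\Gamma=\sum_ia_i^2/w_i,\qquad\Lambda=\sum_{i\ne k}\ell_{ik}C_{ik}.$$
We must show that $\ln\psi\le J+\Lambda+32\Gamma$.

For $x\ge1$, apply Lemma 1 with $H=[p]$, $d_{ik}=\ell_{ik}+\ell_{ki}$ and $\theta=1/(16x^2)$. Call $x$ *heavy* if $L^*\ge4x^2$.

Suppose that $x$ is not heavy. By symmetry of the links, $\sum_{i<k}c_{ik}d_{ik}=2\Lambda$. The Cauchy–Schwarz inequality gives $u^2\le L^*\Gamma$ and $v^2\le2\Gamma\sum_iw_i\lambda_i\le4\Gamma\Lambda/\theta$. Hence
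$$\psi\le\sqrt{1+4x^2\Gamma}+8x\sqrt{\Gamma\Lambda}.\tag{17}$$

Suppose that $x$ is heavy. For $0\le s<1$, use Lemma 1-III with $L=4x^2(1-s)$. The resulting walk or its reverse has $\ell(T)\le2\theta L=(1-s)/2$. Thus $\phi(s)\ge x^2(1-s)^2$, and
$$J\ge\int_0^1(\ln xy)_+\,dy=\ln x-1+1/x.\tag{18}$$

Inequality (18) also holds at $x=1$, and large $x$ are not heavy. Let $x^*$ be the supremum of the set consisting of $1$ and all heavy values. By continuity, both (17) and (18) hold at $x^*$. With $\beta=1/x^*\in(0,1]$, we get
$$\ln\psi-J\le1-\beta+\ln y,\qquad y=\sqrt{\beta^2+4\Gamma}+8\sqrt{\Gamma\Lambda}.$$
There are two cases.

- If $\beta\ge1/8$, then $y\le(\beta+16\Gamma)+(16\Gamma+\Lambda)$. The inequality $\ln y\le y-1$ gives the claim.
- If $\beta<1/8$, use $\sqrt z\le\frac18+2z$ and $8\sqrt{\Gamma\Lambda}\le19\Gamma+0.85\Lambda$. These give $y\le\frac18+2\beta^2+0.85(32\Gamma+\Lambda)$. Now use $\ln y\le\ln0.85+y/0.85-1$. The claim follows because $\ln0.85+\frac1{8\cdot0.85}<0$ and $2\beta^2/0.85\le\beta$.

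Lemma 2 now supplies a plan of total rate at least $\ln\psi$. Taking $C'=0$ and $R_i=\sum_{o(T)=i}r_T$ proves (13).

Finally, divide all powers by $K'=32\kappa$. We have $\mathbb C(z/K')\ge\mathbb C(z)-\frac12\ln K'$, so Fact 1, applied to $(r_T)$, gives the first part of (14). We also have $\mathbb C(z/K')\ge\mathbb C(z)/K'$, so dividing the rates by $K'$ gives the second part. ∎

*III-C) The capacity region*

*Theorem 3:* There is an absolute constant $K$ with the following property. Assume (2). For all $p$ and $q$, all directed link capacities and all $0<\epsilon\le1$,
$$\mathcal C(\mathbf P,\mathbf C)\subseteq\mathcal O(\mathbf P,\mathbf C)\subseteq\mathcal S\Big(\frac{K\kappa q^2}{\epsilon}\mathbf P,\ \mathbf C+\epsilon(\mathbf C+\mathbf C^{\mathsf T})\Big).\tag{19}$$

*Remarks:*

1) The proof gives $K=2^{37}$, which we have not tried to optimize. The content of the theorem is that $K$ depends on no parameter of the problem.
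2) For symmetric links, the enlarged network is $(1+2\epsilon)\mathbf C$. A one-way link acquires a reverse link of relative capacity $\epsilon$.

When rates are prescribed, different parts of the network need beamforming groups of very different weights, and these groups compete for the same links. The next lemma shows that the competition costs only a constant, however many scales are present.

*Lemma 3:* Fix a receiver and prices. Put
$$d_{ik}=\ell_{ik}+\ell_{ki}+|\pi_i-\pi_k|,\qquad\Lambda=\sum_{i<k}c_{ik}d_{ik},\qquad\Gamma=\sum_ia_i^2/w_i.$$
For every $0<\eta\le1$,
$$\int_0^\infty\ln\Psi(A_s)\,ds\le J+\eta\Lambda+2^{35}\Gamma/\eta.\tag{20}$$

*Proof:* See Appendix III.

*Proof of Theorem 3:* Let $\mathbf R\in\mathcal O(\mathbf P,\mathbf C)$, and set
$$\eta=\frac{\epsilon}{2q},\qquad C'_{ik}=C_{ik}+\eta c_{ik},\qquad C''_{ik}=\eta c_{ik}.$$
Fix a receiver $j$ and let $\alpha_i=2^{35}a_{ji}^2/\eta$. For any prices, (7) and (20) give
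$$\int_0^\infty[R(A_s)-C'(A_s,A_s^c)]\,ds\le\int_0^\infty\ln\Psi_j(A_s)\,ds-\eta\sum_{i<k}c_{ik}|\pi_i-\pi_k|\le J^+.$$
Lemma 2-II therefore provides a plan for receiver $j$ that satisfies (4).

Use these $q$ plans together, and let $P_{i0}=\kappa P_i$. Then $B_0^j\ge a_j([p])^2$, so the second inequality in (7) implies the second one in (5). Link $(i,k)$ carries at most $C_{ik}+(q+1)\eta c_{ik}\le C_{ik}+\epsilon c_{ik}$. Transmitter $i$ uses power at most $\kappa P_i(1+2^{35}q/\eta)\le2^{37}\kappa q^2P_i/\epsilon$. ∎

For symmetric links, the extra resources can be exchanged for a loss of rate.

*Corollary:* Assume (2) and symmetric links, and let $\mathbf R\in\mathcal O(\mathbf P,\mathbf C)$.

I) $\mathbf R/(K\kappa q^2)\in\mathcal S(\mathbf P,\mathbf C)$.

II) Let $q=1$ and $\bar R=R_0+R([p])$. Then $\mathbf R$ can be lowered to a point of $\mathcal S(\mathbf P,\mathbf C)$ with a total loss, summed over all messages, of at most $2+\frac12\ln\big(K\kappa(1+\bar R)\big)$.

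*Proof:* For I), take $\epsilon=1$ and divide all rates, all powers and $C'$ by $K\kappa q^2\ge3$.

For II), take $\epsilon=1/(1+\bar R)$. Divide all rates and $C'$ by $1+2\epsilon$. This restores the original links and loses at most $2$. Next divide the powers by $K'=K\kappa/\epsilon$, and let $\Delta=\frac12\ln K'$. Apply Fact 1 first to $(r_T)$, and then to $(R_i)$ with the submodular right side of (4). This loses at most $\Delta$. Finally, lower the rates further until the loss in this stage is $\Delta$ or all rates vanish. This restores the last inequality in (5). ∎

## IV. Examples

In this section there is one receiver and no fading, and the links are symmetric.

*A) Uniformly connected networks.* Suppose that $c(\{i\})=\lambda$ for every $i$, and that $c(D)\ge\lambda$ for every proper nonempty $D$. Rings, tori, hypercubes and complete graphs with equal link capacities have this property. Put
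$$M=\max\Big\{\sqrt{1+\textstyle\sum_ia_i^2},\ \ \min(1,\sqrt{2\lambda})\,\textstyle\sum_ia_i\Big\}.$$
Every ordered partition has $u^2\ge\sum_ia_i^2$, $u\ge a(Q_1)$, and $\lambda_i\ge\lambda$ outside $Q_1$. Thus $\psi\ge M$. Using singletons if $2\lambda\le1$, and a single block otherwise, gives $\psi\le2M$. By Theorem 2, in bits,
$$\log_2M-2.5\le C_{\rm sum}\le\log_2M+1.\tag{21}$$

For a ring with $a_i=1$ and link capacity $p^{-\alpha}$, where $0\le\alpha<1$, this gives
$$C_{\rm sum}=(1-\alpha/2)\ln p+O(1).$$
In particular, links of constant capacity bring the ring within a constant of full cooperation, although the total rate grows like $\ln p$.

By comparison, the outer bound of [7, Corollary 9] permits $\ln p-O(1)$ for every such $\alpha$. To see this, take equal rates and $X_i=(U_0+U_i)/\sqrt2$, where the $U$'s are independent standard Gaussians.

*B) A loss of one bit is unavoidable for the scheme.*

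*Proposition 2:* The supremum of $C_{\rm sum}-R_{\rm sh}$, over all nonfading one-receiver networks with symmetric links, lies between $1$ and $2.5$ bits.

*Proof:* The upper bound is Theorem 2. For the lower bound, fix an integer $N$. Consider a star whose center has gain zero and whose $m$ leaves have gain one. Every leaf has power $N/m$, and every link has capacity $N/m$.

By [10, Theorem 3], for every $0\le\rho<1$ the center can send at rate
$$\min\Big\{N+\tfrac12\ln\big[(1-\rho)^{m-1}(1+(m-1)\rho)\big],\ \mathbb C\big(N(1+(m-1)\rho)\big)\Big\}.$$
Take $\rho=(2N-\ln N)/m$, and let $m\to\infty$ and then $N\to\infty$. This gives $e^{2C_{\rm sum}}\ge(2-o(1))N^2$.

Now consider any choice in (3)–(5), and let $r=r(\mathcal T)$. Let $m_T$ count the distinct leaves on $T$, and let $x_k=\sum_{T:\,m_T>k}r_T$. Walks with $m_T=0$ carry no rate and are ignored. A walk of positive rate leaves the center at least $m_T-1$ times, so $\sum_{k\ge1}x_k\le N$. By the Cauchy–Schwarz inequality, $\sum_TB_T/m_T\le N$. Applying (5) to the sets $\{T:m_T\le k\}$ yields
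$$N+1\ge e^{2r}\sum_{k\ge1}\frac{e^{-2x_k}}{k(k+1)}.$$
From $e^y\ge1+y$, we have
$$\frac{e^{-2x_k}}{k(k+1)}+\frac{2x_k}{N^2}\ge\begin{cases}N^{-2}\big(1+\ln\frac{N^2}{k(k+1)}\big),&k<N,\\[2pt]\frac1{k(k+1)},&k\ge N.\end{cases}$$
By Stirling's formula, the right sides sum to $(4+o(1))/N$. Hence $e^{2r}\le(\frac12+o(1))N^2$, uniformly in $m$. Since $R([p])\le r$, the gap is at least $\ln2-o(1)$, which is one bit in the limit. ∎

## V. Conclusion

We gave an outer bound for the Gaussian MAC with any number of conferencing transmitters. Under condition (2), message sharing approaches it up to constants that do not depend on the size or shape of the network. For one receiver, symmetric links and no fading, the sum capacity is determined to within $2.5$ bits. For the whole region, a small enlargement of the links and a constant power factor suffice. Marton coding and interactive conferencing can therefore improve on message sharing only by these bounded amounts.

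We have not determined the best constants. Nor have we shown that the link enlargement in Theorem 3, the dependence on $q$, or condition (2) can be removed.

## Appendix I

### Proof of Proposition 1

Fix $0<\delta<1$. We use the multi-source multicast theorem [22], [23]. It states that independent sources in a directed network of noiseless links can be delivered without error to each of several sinks, at any rates that satisfy the cut conditions of every sink with slack. Cycles are handled by using several rounds.

Apply it to the network with capacities $C'_{ik}$ and $q$ virtual sinks. For each $T$, sink $j$ is joined to $o(T)$ by a virtual link of capacity $(1-\delta)r^j_T$. The cut conditions are (4). Thus, for private rates $(1-\delta)^2R_i$ and large $n$, transmitter $o(T)$ can compute an index $M^j_T$ with at most $e^{n(1-\delta)r^j_T}$ values. For each $j$, the indices $(M^j_T)_T$ determine all private messages. The index $M^j_T$ is then forwarded along $T$. By (3), this conference is permissible.

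Take the common rate to be $(1-\delta)^2R_0$. Draw independent codewords $U_0(w_0)$ and $U^j_T(w_0,m)$ with i.i.d. standard Gaussian entries. Transmitter $i$ sends
$$\sqrt{P_{i0}}\,U_0(W_0)+\sum_{j}\sum_{T\ni i}\sqrt{P^j_{iT}}\,U^j_T(W_0,M^j_T).$$

Fix a receiver $j$. For a set $\mathcal V$ of codebooks, let $\mathcal V_j$ be the set of walks $T$ whose codebook $U^j_T$ belongs to $\mathcal V$. Let $\imath_{\mathcal V}$ be the information density between the transmitted codewords from $\mathcal V$ and $Y_j^n$, given the other transmitted codewords and $S^n$. By the ergodic theorem, $\imath_{\mathcal V}/n$ converges to a limit $I_{\mathcal V}$, and
$$I_{\mathcal V}\ge\mathbb E\,\mathbb C\Big(\sum_{T\in\mathcal V_j}\Big(\sum_{i\in T}S_{ji}\sqrt{P^j_{iT}}\Big)^2\Big)\ge\mathbb C\big(B^j(\mathcal V_j)\big).$$
The last step is Jensen's inequality. The expression inside the expectation is a log-sum-exp function of the variables $\ln S_{ji}$, and hence is convex in them. In the same way, the set of all codebooks has $I_{\mathcal V}\ge\mathbb C(B_0^j+B^j(\mathcal T))$.

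The receiver looks for the unique message tuple with $\imath_{\mathcal V}\ge n(I_{\mathcal V}-\delta')$ for all $\mathcal V$. The true tuple passes with probability tending to one. A false tuple that selects different codewords exactly in $\mathcal V$ passes with probability at most $e^{-n(I_{\mathcal V}-\delta')}$.

If its common message is correct, then $r^j(\mathcal V_j)>0$, and there are at most $e^{n(1-\delta)r^j(\mathcal V_j)}$ such tuples. If its common message is wrong, then $\mathcal V$ contains all codebooks. In both cases, (5) makes the union bound vanish for small $\delta'$.

After an arbitrarily small reduction of the powers, the random code also meets the power constraints with probability tending to one. Letting $\delta\to0$ completes the proof. ∎

## Appendix II

### Proof of Lemma 1

We run the unrooted prize-collecting process of [18] and prove the properties that we need.

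Call the elements of $H$ *terminals*. Each terminal $i$ is initially *open* and has budget $\theta w_i$. The vertices are grouped into clusters, which are initially singletons. A cluster is *active* if it contains an open terminal.

As time $\tau$ runs, each active cluster $D$ raises a variable $y_D$, initially zero, at unit speed. It pays for this from the remaining budget of its open terminals. Put $z(i)=\sum_{D\ni i}y_D$. Two kinds of events are processed, one at a time, before time resumes:

- If $i$ and $k$ lie in different clusters and $z(i)+z(k)=d_{ik}$, the two clusters merge.
- If an active cluster has no budget left, its open terminals are closed and form a block.

The process ends after finitely many events, with all terminals closed. Order the blocks in the reverse order of their closing. Let $y_{ik}$ be the sum of $y_D$ over the sets $D$ that contain exactly one of $i$ and $k$. The merging rule ensures that $y_{ik}\le d_{ik}$.

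*Part I).* Suppose that $i$ pays for $D$. Then $D$ lies inside the cluster in which $i$ is closed, so $D$ contains no terminal that is closed at a later event. Hence $\lambda_i\le c(D)$. Each terminal pays its whole budget, so
$$\theta\sum_{i\in H}w_i\lambda_i\le\sum_Dy_D\,c(D)=\sum_{i<k}c_{ik}y_{ik}.$$

*Part II).* By induction over the events, the open terminals of an active cluster have together paid at least $\tau$. Thus a block $Q$ closes by time $\theta w(Q)$, and the process ends by time $\theta L^*$. This gives $y_{ik}\le z(i)+z(k)\le2\theta L^*$.

Also, every vertex $i$ of a cluster that meets $H$ satisfies $\operatorname{dist}(i,H)+z(i)\le\tau$. Growth preserves this. So does a merger with a cluster that misses $H$, because such a cluster has $z=0$ and is connected by edges of length zero. Hence $z(i)>0$ implies $\operatorname{dist}(i,H)\le\theta L^*$.

*Part III).* We claim the following invariant. Let $D$ be a cluster, and let $N$ be a list of vertices of $D$, with repetitions allowed. If $D$ is inactive, assume that $|N|\ge2$. Then some tree $T\subseteq D$ contains $N$ and all open terminals of $D$, and satisfies
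$$d(T)+\sum_{i\in N}z(i)\le2\,\mathrm{paid}(T)+(|N|-2)\tau.\tag{22}$$
Here $d(T)$ is the length of $T$, and $\mathrm{paid}(T)$ is the amount paid so far by its terminals.

The invariant holds at the start. While $D$ is active, both sides grow at speed $|N|$. While $D$ is inactive, the left side is constant and the right side does not decrease. A closing only weakens the claim.

Suppose that $D_1$ and $D_2$ merge along the edge $(i_1,i_2)$. If one of them is inactive and contains no entry of $N$, use the tree of the other. Otherwise, apply (22) to each $D_h$, with the entries of $N$ in $D_h$ together with $i_h$. Join the two trees by the edge, whose length is $z(i_1)+z(i_2)$. Adding the two inequalities gives (22).

Now apply (22), with $N$ empty, just before the heaviest block closes. We obtain a tree with $W:=w(T\cap H)\ge L^*$ and $d(T)\le2\theta W$. Its closed Euler tour has length at most $4\theta W$.

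Arrange the terminals of $T$ around a circle of circumference $W$, in order of first visit, giving terminal $i$ an arc of length $w_i$. Each junction between consecutive arcs corresponds to one segment of the tour. A uniformly random arc of length $L$ contains each junction with probability $L/W$, and it meets terminals of total weight at least $L$. The segments at the junctions it contains form a walk through these terminals. (If it contains no junction, the walk is a single terminal.) The expected length of this walk is at most $4\theta L$, so some position of the arc gives the required walk. ∎

## Appendix III

### Proof of Lemma 3

Let $\Lambda_{ik}$ be Lebesgue measure on the interval between $\pi_i$ and $\pi_k$, and let $\delta_x$ be the unit mass at $x$. Define measures on the real line by
$$\mu_1=\sum_i\frac{a_i^2}{w_i}\delta_{\pi_i},\qquad\mu_2=\sum_{i<k}c_{ik}\big[(\ell_{ik}+\ell_{ki})(\delta_{\pi_i}+\delta_{\pi_k})+\Lambda_{ik}\big].$$
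Put $\zeta=2^{-18}\eta$ and $\mu=\mu_1/\zeta+\zeta\mu_2$. The total mass satisfies $\|\mu\|\le\Gamma/\zeta+2\zeta\Lambda$. It therefore suffices to prove
$$\int_0^\infty\ln\Psi(A_s)\,ds\le J+2^{17}\|\mu\|.\tag{23}$$

*Step 1: one scale.* Let $s\ge0$ and $\Delta>0$. Put $I=[s+\Delta/4,\,s+5\Delta]$ and $m=\mu(I)/\Delta$. We claim that every nonempty set $H\subseteq\{i:s+\Delta\le\pi_i\le s+4\Delta\}$ has an ordered partition with
$$u\le\sqrt{5\phi(s)\,m},\qquad v\le\sqrt{10\phi(s)}\;m.\tag{24}$$

Apply Lemma 1 with $\theta=\Delta/(4L)$, where $L=5\phi(s)/\Delta$. Suppose that $L^*\ge L$. Then Lemma 1-III gives, after a reversal if necessary, a walk starting in $H$ with $w(T)\ge L$ and $\ell(T)\le\Delta/2$. By (15), this would imply $\phi(s)\ge L\Delta/4=\frac54\phi(s)$, which is impossible. So $L^*<L$, and $u^2\le L\mu_1(I)\le5\phi(s)m$.

The function $\pi$ is 1-Lipschitz for the lengths $d$. Hence, by Lemma 1-II, if $y_{ik}>0$ then $\pi_i$ or $\pi_k$ lies in $[s+3\Delta/4,\,s+17\Delta/4]$. Moreover,
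$$y_{ik}\le\min(d_{ik},\Delta/2)\le\ell_{ik}+\ell_{ki}+\min(|\pi_i-\pi_k|,\Delta/2).$$
It follows that $\sum_{i<k}c_{ik}y_{ik}\le\mu_2(I)$. Therefore
$$v^2\le2\mu_1(I)\mu_2(I)/\theta=40\phi(s)\mu_1(I)\mu_2(I)/\Delta^2\le10\phi(s)m^2,$$
which proves (24).

Let $F(A)$ be the minimum of $u+v$ over the decompositions of $A$. The function $F$ is monotone and subadditive, $F(\emptyset)=0$, and $\Psi\le1+F$. For integers $k\ge0$, define the nonincreasing sequences
$$s_k=\min\{s\ge0:\phi(s)\le4^k\},\qquad\sigma_k=\min\{s\ge0:F(A_s)\le2^k\}.$$
Both are eventually zero. From (15),
$$J\ge\ln2\sum_{k\ge1}s_k.\tag{25}$$

*Step 2: the range $s>s_3$.* For $k\in\mathbb Z$, apply (24) with $s=s_3$ and $\Delta=4^k$ to the shell $\{i:4^k\le\pi_i-s_3<4^{k+1}\}$. Let $m_k$ be the $\mu$-measure of $s_3+[4^{k-1},5\cdot4^k]$. We obtain
$$u_k^2\le320\,m_k4^{-k},\qquad v_k\le\sqrt{640}\,m_k4^{-k},$$
with $u_k=v_k=0$ for empty shells. Each point lies in at most three of these intervals, so $\sum_km_k\le3\|\mu\|$.

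For $s>s_3$, the set $A_s$ is covered by the shells with $4^{k+1}>s-s_3$. Let $u(s)$ and $v(s)$ be the sums of $u_k$ and $v_k$ over these shells. Put $\chi(s)=\frac12u(s)^2+v(s)$. Then $\ln\Psi(A_s)\le\Psi(A_s)-1\le\chi(s)$, and
$$\int_{s_3}^\infty\chi(s)\,ds\le640\sum_{k,l}2^{-|k-l|}\sqrt{m_km_l}+102\sum_km_k\le2022\sum_km_k\le2^{13}\|\mu\|.\tag{26}$$
If $s_3<s<\sigma_0$, then $u(s)+v(s)>1$, and so $\chi(s)\ge\frac12$. Hence
$$\sigma_0\le s_3+2^{14}\|\mu\|.\tag{27}$$

*Step 3: the range $s\le s_3$.* If exactly $N$ of the numbers $\sigma_k$ exceed $s$, then $\Psi(A_s)\le1+2^N\le2^{N+1}$. Thus
$$\int_0^{s_3}\ln\Psi(A_s)\,ds\le\ln2\Big(s_3+\sum_{k\ge0}\sigma_k\Big).$$

For $k\ge1$, put $\Delta_k=\frac12(\sigma_k-s_{k+3})_+$. Call $k$ *good* if $2\Delta_k>\sigma_{k-1}-\sigma_k$. Over the other indices, the terms $2\Delta_k$ sum to at most $\sigma_0$, by telescoping. Using (27), the inequality $3s_3\le s_1+s_2+s_3$, and (25), we obtain
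$$\int_0^{s_3}\ln\Psi(A_s)\,ds\le J+\ln2\Big(2^{15}\|\mu\|+2\sum_{k\text{ good}}\Delta_k\Big).\tag{28}$$

Let $k$ be good. Then $\sigma_k>0$, so $F(\{i:\pi_i\ge\sigma_k\})>2^k$. Since $F(A_{\sigma_{k-1}})\le2^{k-1}$, subadditivity shows that
$$H_k=\{i:\sigma_k\le\pi_i\le\sigma_{k-1}\}\quad\text{satisfies}\quad F(H_k)>2^{k-1}.$$
Put $I_k=[s_{k+3},\,s_{k+3}+\Delta_k]$. For every $s\in I_k$, the set $H_k$ satisfies the hypothesis of Step 1 with $\Delta=\Delta_k$.

Suppose that $s$ lies in at least $N\ge1$ of the intervals $I_k$ with $k$ good, and let $k$ be the largest such index. The smallest is at most $k-N+1$, so $\sqrt{\phi(s)}\le2^{k-N+4}$. Applying (24) to $H_k$ gives
$$\sqrt{5m}+\sqrt{10}\,m>2^{N-5},\qquad\text{and hence}\qquad m\ge2^{N-12}.$$
Thus $s$ lies in an open interval $I$, of length $6\Delta_k$, with $\mu(I)>2^{N-15}|I|$.

The Hardy–Littlewood inequality on the line [24, Ch. I] states that the union of all open intervals with $\mu(I)>\beta|I|$ has Lebesgue measure at most $2\|\mu\|/\beta$. So the set of such $s$ has measure at most $2^{16-N}\|\mu\|$. Summing over $N\ge1$ gives
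$$\sum_{k\text{ good}}\Delta_k\le2^{16}\|\mu\|.$$

Combine this with (26) and (28). Since $2^{13}+(2^{15}+2^{17})\ln2<2^{17}$, we obtain (23). ∎

## References

[1] A. Haghi, R. Khosravi-Farsani, M. R. Aref, and F. Marvasti, "The capacity region of p-transmitter/q-receiver multiple-access channels with common information," arXiv:1102.3413, 2011.

[2] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, 1973.

[3] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, 1983.

[4] S. I. Bross, A. Lapidoth, and M. A. Wigger, "The Gaussian MAC with conferencing encoders," arXiv:0805.0516, 2008.

[5] M. A. Wigger and G. Kramer, "Three-user MIMO MACs with cooperation," *Proc. IEEE Inf. Theory Workshop*, 2009.

[6] O. Simeone, O. Somekh, G. Kramer, H. V. Poor, and S. Shamai, "Three-user Gaussian multiple access channel with partially cooperating encoders," *Proc. Asilomar Conf.*, 2008.

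[7] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," arXiv:1601.06113, 2016.

[8] W. Kang, N. Liu, and W. Chong, "The Gaussian multiple access diamond channel," *IEEE Trans. Inf. Theory*, 2015.

[9] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," *IEEE Trans. Inf. Theory*, 2016.

[10] S. Saeedi Bidokhti, G. Kramer, and S. Shamai, "Capacity bounds on the downlink of symmetric, multi-relay, single receiver C-RAN networks," arXiv:1702.01828, 2017.

[11] M. Dikshtein, S. Saeedi Bidokhti, and S. Shamai, "Bounds on the capacity of the multiple access diamond channel with cooperating base-stations," arXiv:2205.01748, 2022.

[12] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[13] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813, 2010.

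[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[16] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, 2023.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *Proc. AISTATS*, 2016.

[18] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[19] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, 1998.

[20] J. Sebastian, C. Karakus, and S. Diggavi, "Approximate capacity of fast fading interference channels with no instantaneous CSIT," *IEEE Trans. Commun.*, 2018.

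[21] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[22] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[23] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[24] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
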